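# A sharp inverse function theorem under metric regularity relative to a cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a closed multifunction from a Hilbert space into a normed space of Markov type 2, such as a Hilbert space or $L_p$ with $2\le p<\infty$. Suppose that $F$ is metrically regular relative to a cone. If the sets $F^{-1}(y)$ are convex, or convex up to a quadratic error, we prove that $F$ has a local right inverse on the cone with modulus of continuity $O(t\sqrt{\log(1/t)})$. No dimension is assumed finite. This modulus cannot be improved, even for mappings into $\mathbb R^2$. If the sets $F^{-1}(y)$ are only convex up to a small relative error $\theta$, we obtain a right inverse with Hölder exponent $1-O(\theta^2)$, and the order $\theta^2$ is optimal too. We apply these results to smooth constraint systems and to small Lipschitz perturbations.

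**Keywords** Metric regularity · Directional metric regularity · Bartle–Graves theorem · Selection · Markov type

**Mathematics Subject Classification** 49J53 · 47J07 · 54C65 · 90C31

## 1 Introduction and preliminaries

Many problems of optimization and control take the form of an inclusion

$$y\in F(x),\tag{1.1}$$

where $F:X\rightrightarrows Y$ is a multifunction and $y$ represents the data. In degenerate problems, solutions may survive a change of $y$ in some directions only. This situation is described by the directional metric regularity of Arutyunov, Avakov and Izmailov [1, 2], studied further in [9, 12]. Ngai, Tron and Théra [13] replaced the direction by an arbitrary cone. They studied slope and coderivative conditions and Lipschitz perturbations, with a view to sensitivity analysis and algorithms.

These works estimate the distance to the solution set of (1.1). We ask whether a solution can be chosen as a *function* of the data, and how regular this function can be.

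### Notation

We write $\operatorname{gph}F$ for the graph of $F$ and call the sets $F^{-1}(y)$ its *fibres*. A *right inverse* is a mapping $s$ with $y\in F(s(y))$ on its domain. Open and closed balls are denoted by $\mathbb B(x,r)$ and $\bar{\mathbb B}(x,r)$, and $d(x,\emptyset)=+\infty$. Cones contain the origin and need not be convex. For a cone $C$ in a normed space $Y$ and $\delta\in(0,1]$, put

$$C(\delta):=\{v\in Y:\ d(v,C)\le\delta\|v\|\}.$$

Unless otherwise stated, $X$ is a Hilbert space. The *spread* of a finite convex combination $x=\sum\mu_ix_i$ is $\sigma:=(\sum\mu_i\|x_i-x\|^2)^{1/2}$. It satisfies

$$\sum\mu_i\|x_i-u\|^2=\sigma^2+\|x-u\|^2\quad\text{for all }u\in X.\tag{1.2}$$

**Definition 1.1** ([13]) $F$ is *metrically regular relative to $C$* at $(\bar x,\bar y)\in\operatorname{gph}F$, with constants $\tau>0$ and $\delta\in(0,1]$, if for some $\varepsilon>0$,

$$d(x,F^{-1}(y))\le\tau\,d(y,F(x))$$

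whenever $x\in\mathbb B(\bar x,\varepsilon)$, $y\in\mathbb B(\bar y,\varepsilon)$, $y\in F(x)+C(\delta)$ and $d(y,F(x))<\varepsilon$.

In [13] the fibre is intersected with the closure of $\{u:\ y\in F(u)+C(\delta)\}$. That set contains the fibre, so the two formulations agree. We shall only use the following consequence: for $x$ near $\bar x$ and $y,y'$ near $\bar y$,

$$y\in F(x),\quad y'-y\in C(\delta)\quad\Longrightarrow\quad d(x,F^{-1}(y'))\le\tau\|y'-y\|.\tag{1.3}$$

Some assumption on the fibres is needed. The mapping $z\mapsto z^2/|z|$, $0\mapsto0$, of the complex plane is metrically regular, but has no continuous right inverse near $0$. We use a variant of Michael's paraconvexity [10].

**Definition 1.2** Let $\tau>0$ be fixed and let $\theta,\kappa\ge0$. We say that $F$ has *$(\theta,\kappa)$-convex fibres* near $(\bar x,\bar y)$ if, for some $\varepsilon>0$,

$$\inf_{(u,v)\in\operatorname{gph}F}\big(\|u-x\|+\tau\|v-y\|\big)\le\theta\sigma+\kappa\sigma^2\tag{1.4}$$

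whenever $y\in\mathbb B(\bar y,\varepsilon)$ and $x$ is a convex combination, with spread $\sigma$, of points of $F^{-1}(y)\cap\mathbb B(\bar x,\varepsilon)$.

Convex fibres correspond to $\theta=\kappa=0$. Constraint systems $f(x)\in K+y$, with $K$ convex and $f'$ Lipschitz, satisfy (1.4) with $\theta=0$.

Let us recall what is known for the usual metric regularity, that is, for $C=Y$. Dontchev [7] extended the Bartle–Graves theorem [5] to regular mappings with convex fibres between Banach spaces, and to their small Lipschitz perturbations. His right inverse is continuous, and calm at $\bar y$. In a Hilbert space, projecting $\bar x$ onto convex fibres gives the Hölder exponent $1/2$ (see [3]). Lipschitz selection theorems are available for convex sets of bounded dimension [8, 14], but their constants necessarily grow with the dimension [14].

For a general cone there is a further difficulty. The fibres may expand abruptly, so $F^{-1}$ need not be lower semicontinuous, even inside the cone. Michael's selection theorem does not apply, and the nearest-point selection can be discontinuous. For selections under one-sided assumptions with a single real parameter, see [6].

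Our main result is Theorem 4.1. Let $X$ be a Hilbert space, let $Y$ have Markov type 2, and let $F$ be closed, metrically regular relative to $C$, and have $(0,\kappa)$-convex fibres. Then $F$ has a right inverse on $\bar y+C$ near $\bar y$ which is calm at $\bar y$ and satisfies

$$\|s(y)-s(y')\|\le\mathrm{const}\cdot\|y-y'\|\sqrt{\log\frac1{\|y-y'\|}}.\tag{1.5}$$

For small $\theta>0$, the theorem gives a Hölder exponent $1-O(\theta^2)$. Theorem 6.1 shows that the factor $\sqrt{\log}$ and the order $\theta^2$ are both optimal. Unlike a Hölder estimate, (1.5) ensures uniqueness of trajectories when $s$ is used as a feedback (Corollary 4.2).

The right inverse is built scale by scale. Each correction is averaged in such a way that it increases the *square* of the Lipschitz constant by a bounded amount when $\theta=0$. The averaging step adapts the duality and resolvent argument of Ball's extension theorem [4].

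Section 2 contains this averaging step, and Section 3 an abstract selection theorem. The inverse function theorem is proved in Section 4. Lipschitz perturbations are treated in Section 5, and sharpness in Section 6.

## 2 Basic definitions and tools

**Definition 2.1** ([4, 11]) A metric space $(M,\rho)$ has *Markov type 2* with constant $m\ge1$ if

$$\sum_{i,j}b_i(P^n)_{ij}\,\rho(y_i,y_j)^2\le m^2n\sum_{i,j}b_iP_{ij}\,\rho(y_i,y_j)^2\tag{2.1}$$

for every $n\in\mathbb N$, every finite family $(y_i)$ in $M$, all weights $b_i>0$, and every stochastic matrix $P$ with $b_iP_{ij}=b_jP_{ji}$.

The property passes to subsets and is unaffected by multiplying the metric by a constant. Hilbert spaces have it with $m=1$ [4]. Hence every finite-dimensional normed space has it. So does $L_p$ for $2\le p<\infty$, with $m=4\sqrt{p-1}$ [11].

For $y\in M$ and $r>0$, let $\mathcal P(y,r)$ be the set of finitely supported probability measures $\mu$ on $M$ with $\sum_z\mu(z)\rho(y,z)^2\le r^2$.

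**Lemma 2.1** *Let $M$ have Markov type 2 with constant $m$, and let $\varepsilon,r>0$. Suppose that $f:M\to X$ is $L$-Lipschitz and that $g:M\to X$ satisfies $\|g(y)-f(y)\|\le\varepsilon$ for all $y$. Then there is an $L'$-Lipschitz mapping $f':M\to X$, where*

$$L'^2=L^2+2m^2\varepsilon^2/r^2,$$

*such that for every $y\in M$,*

$$f'(y)\in\mathcal A(y):=\operatorname{cl}\Big\{\sum_z\mu(z)g(z):\ \mu\in\mathcal P(y,r)\Big\}.$$

*Proof.* Suppose first that $M$ is finite. On the compact convex set of stochastic matrices $Q$ indexed by $M$, consider the continuous convex functions

$$\alpha_{yz}(Q):=\|Qg(y)-Qg(z)\|^2-L'^2\rho(y,z)^2,\qquad \beta_y(Q):=\sum_zQ_{yz}\rho(y,z)^2-r^2.$$

If they are all nonpositive at some $Q$, we take $f'=Qg$. Otherwise, the minimax theorem gives numbers $a_{yz},b_y\ge0$ with

$$\min_Q\Big(\sum_{y,z}a_{yz}\alpha_{yz}(Q)+\sum_yb_y\beta_y(Q)\Big)>0.\tag{2.2}$$

We may assume that $a_{yz}=a_{zy}$ and, after a small perturbation, that all $b_y>0$. Put

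$$E(u):=\sum_{y,z}a_{yz}\|u(y)-u(z)\|^2,\quad A:=\sum_{y,z}a_{yz}\rho(y,z)^2,\quad B:=\sum_yb_y,\quad\lambda:=\frac{r^2}{\varepsilon^2}.$$

The minimizer $u$ of the convex quadratic function $E(u)+\lambda\sum_yb_y\|u(y)-g(y)\|^2$ is characterized by $(I+\mathcal L)u=g$, where

$$\mathcal Lu(y):=\frac2{\lambda b_y}\sum_za_{yz}\big(u(y)-u(z)\big).$$

Comparing $u$ with $f$, we get

$$E(u)\le L^2A+r^2B.\tag{2.3}$$

For large $N$, the matrix $P:=I-\mathcal L/N$ is stochastic, and $b_yP_{yz}=2a_{yz}/(\lambda N)$ for $y\ne z$. Thus $u=Qg$ for the stochastic matrix

$$Q:=(I+\mathcal L)^{-1}=\sum_{n\ge0}w_nP^n,\qquad w_n:=\frac1{N+1}\Big(\frac N{N+1}\Big)^n.$$

Since $\sum nw_n=N$, inequality (2.1) yields

$$\sum_{y,z}b_yQ_{yz}\rho(y,z)^2\le 2m^2A/\lambda.\tag{2.4}$$

By (2.3) and (2.4), the expression in (2.2) at this $Q$ is at most

$$(L^2A+r^2B)-L'^2A+2m^2A/\lambda-r^2B=0,$$

a contradiction.

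Now let $M$ be arbitrary. Each $\mathcal A(y)$ is a nonempty closed convex subset of $\bar{\mathbb B}(f(y),\varepsilon+Lr)$, so $\prod_y\mathcal A(y)$ is compact in the product of the weak topologies. The conditions $\|f'(y)-f'(z)\|\le L'\rho(y,z)$ define closed subsets of this product. By the finite case, these subsets have the finite intersection property, so they have a common point. □

## 3 Selections of one-sided families

In this section we consider closed sets $K(y,t)\subset X$, indexed by $y\in M$ and $t\ge0$. We assume that the following hold for some $\theta,\kappa\ge0$ and $T>0$.

- **(K1)** If $x\in K(z,t+h)$ and $\rho(y,z)\le h$, then $d(x,K(y,t))\le h$.
- **(K2)** If $x$ is a convex combination of points of $K(y,t+h)$ whose spread satisfies $\theta\sigma+\kappa\sigma^2\le h$, then $d(x,K(y,t))\le h$.
- **(K3)** $0\in K(y,t)$ for all $y\in M$ and $t\ge T$.

By (K1) and (K3) all these sets are nonempty. Moreover, for every $x\in X$,

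$$d(x,K(y,t))\le d(x,K(z,t+h))+h\quad\text{if }\rho(y,z)\le h.\tag{3.1}$$

We set $c_0:=4\cdot10^{14}$; numerical constants are not optimized.

**Theorem 3.1** *Let $M$ have Markov type 2 with constant $m$, and let (K1)–(K3) hold. Suppose that $\beta:=c_0m^2\theta^2\le1/2$ and $c_0m^2\kappa T\le1$. Then there is $s:M\to X$ with $s(y)\in K(y,0)$ for all $y$ and*

$$\|s(y)-s(y')\|\le c_1m\,\rho\,\Big(\frac T\rho\Big)^\beta\sqrt{\log\frac{eT}\rho}\quad\text{whenever }0<\rho:=\rho(y,y')\le T,$$

*where $c_1$ is an absolute constant.*

*Proof.* Put $t_j:=20^{-j}T$. We construct $L_j$-Lipschitz mappings $f_j:M\to X$ such that

$$d(f_j(y),K(y,t))\le100\,t^2/t_j\quad\text{for all }y\in M,\ t\ge t_j.\tag{3.2}$$

By (K3) we can start with $f_0=0$ and $L_0=0$.

*Step 1. Construction of $f_{j+1}$.* Write $f:=f_j$, $L:=L_j$ and $\eta:=t_j$, and put

$$\vartheta:=\max\{\theta,\sqrt{\kappa\eta}\},\qquad r:=\frac{10^{-4}\eta}{1+\vartheta L},\qquad\Lambda:=\eta+Lr.$$

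Our assumptions give $\vartheta\le10^{-4}$, so that

$$\vartheta\Lambda\le\eta/5000.\tag{3.3}$$

Using (3.2), choose for each $z\in M$ a point

$$g(z)\in K(z,3\eta)\quad\text{with}\quad\|g(z)-f(z)\|\le1000\eta.$$

Let $f_{j+1}$ and $L_{j+1}$ be the mapping and the constant given by Lemma 2.1 for $f$, $g$, $r$ and $\varepsilon=1000\eta$. Then

$$L_{j+1}^2=L^2+2\cdot10^{14}m^2(1+\vartheta L)^2\le\big(1+c_0m^2(\theta^2+\kappa t_j)\big)L_j^2+c_0m^2,\tag{3.4}$$

$$\sup_y\|f_{j+1}(y)-f_j(y)\|\le(1000+L_j)t_j.\tag{3.5}$$

*Step 2. Verification of (3.2) for $f_{j+1}$.* Fix $y\in M$ and $\mu\in\mathcal P(y,r)$. Put $x:=\sum\mu(z)g(z)$ and $\rho_z:=\rho(y,z)$. Since $f_{j+1}(y)$ is a norm limit of such points $x$, it suffices to prove

$$d(x,K(y,t))\le2000\,t^2/\eta\quad\text{for all }t\ge\eta/20.\tag{3.6}$$

Minkowski's inequality gives

$$\|x-f(y)\|\le\Big(\sum\mu(z)\|g(z)-f(y)\|^2\Big)^{1/2}\le1000\eta+Lr\le1000\Lambda.\tag{3.7}$$

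*Case 1: $t\ge\eta$ and $t^2>\eta\Lambda$.* By (3.2) and (3.7),

$$d(x,K(y,t))\le100t^2/\eta+1000\Lambda\le1100t^2/\eta.$$

*Case 2: $t\ge\eta$ and $t^2\le\eta\Lambda$.* Put $D(z):=d(g(z),K(y,t+\eta))$, and choose $p(z)\in K(y,t+\eta)$ with $\|p(z)-g(z)\|\le D(z)+\eta$. By (3.2),

$$D(z)\le\|g(z)-f(y)\|+400\Lambda.$$

Hence $\|p(z)-f(y)\|\le2\|g(z)-f(y)\|+401\Lambda$. By (1.2) and (3.7), the spread $\sigma$ of $\sum\mu(z)p(z)$ is at most $2500\Lambda$. Now (3.3) gives $\vartheta\sigma\le\eta/2$, and therefore

$$\theta\sigma+\kappa\sigma^2\le\vartheta\sigma+(\vartheta\sigma)^2/\eta\le\eta.$$

By (K2), the point $\sum\mu(z)p(z)$ lies within $\eta$ of $K(y,t)$. Consequently,

$$d(x,K(y,t))\le\sum\mu(z)D(z)+2\eta.\tag{3.8}$$

On the other hand, (3.1) and (3.2) at the point $z$ give

$$D(z)\le1000\eta+\rho_z+100(t+\eta+\rho_z)^2/\eta.\tag{3.9}$$

Since $r\le\eta\le t$, we have $\sum\mu(z)\rho_z\le\eta$ and $\sum\mu(z)(t+\eta+\rho_z)^2\le9t^2$. The right-hand side of (3.8) is thus at most $1903t^2/\eta$.

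*Case 3: $\eta/20\le t<\eta$.* Since $\Lambda\ge\eta$, estimates (3.8) and (3.9) hold with $\eta$ in place of $t$, and we use them for that value. If $\rho_z\le\eta$, then $D(z)\le\eta$ by (K1), because $g(z)\in K(z,3\eta)$. If $\rho_z>\eta$, then $D(z)\le1901\rho_z^2/\eta$ by (3.9). Hence

$$d(x,K(y,\eta))\le3\eta+1901r^2/\eta\le4\eta.$$

By (3.1), $d(x,K(y,t))\le5\eta\le2000t^2/\eta$. This proves (3.6) and completes the induction.

*Step 3. Passage to the limit.* Since $\sum t_j\le2T$, inequality (3.4) gives $L_j^2\le c_0m^2j\,e^{\beta j+2}$. In particular,

$$L_j\le e\sqrt{c_0}\,m\sqrt j\;20^{\beta j}.$$

As $\beta\le1/2$, it follows from (3.5) that $(f_j)$ converges uniformly to a mapping $s$, with

$$\sup_y\|s(y)-f_j(y)\|\le c_2m\sqrt{j+1}\;20^{\beta j}t_j$$

for an absolute constant $c_2$. By (3.1) and (3.2), $d(f_j(y),K(y,0))\le101t_j$. Hence $s(y)\in K(y,0)$.

Finally, choose $j$ with $t_{j+1}<\rho\le t_j$. Then

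$$\|s(y)-s(y')\|\le L_j\rho+40c_2m\sqrt{j+1}\;20^{\beta j}\rho.$$

Since $20^j\le T/\rho$ and $j+1\le\log(eT/\rho)$, the result follows. □

## 4 An inverse function theorem relative to a cone

**Theorem 4.1** *There is an absolute constant $c\ge1$ with the following property. Let $X$ be a Hilbert space, $Y$ a normed space of Markov type 2 with constant $m$, and $C\subset Y$ a cone. Let the graph of $F:X\rightrightarrows Y$ be closed near its point $(\bar x,\bar y)$. Assume that:*

*(i) $F$ is metrically regular relative to $C$ at $(\bar x,\bar y)$ with constants $\tau,\delta$, or merely satisfies (1.3);*

*(ii) $F$ has $(\theta,\kappa)$-convex fibres near $(\bar x,\bar y)$, and $\gamma:=c\,(m\theta/\delta)^2\le1/2$.*

*Then, for some $R>0$, $F$ has a right inverse $s$ on $(\bar y+C)\cap\bar{\mathbb B}(\bar y,R)$ such that $\|s(y)-\bar x\|\le2\tau\|y-\bar y\|$ and, for $y\ne y'$,*

$$\|s(y)-s(y')\|\le\frac{c\,m\tau}\delta\,\|y-y'\|\Big(\frac{2R}{\|y-y'\|}\Big)^\gamma\sqrt{\log\frac{2eR}{\|y-y'\|}}.\tag{4.1}$$

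*Proof.* We may assume that $\bar x=0$ and $\bar y=0$. Multiplying the norm of $Y$ by $\tau$, we may also assume that $\tau=1$. Take $R$ so small that (1.3), (1.4) and the closedness of the graph are available for points of norm at most $3R$. Equip $M:=C\cap\bar{\mathbb B}(0,R)$ with the metric $\rho(y,z):=10\|y-z\|/\delta$. For $y\in M$ and $t\ge0$, put

$$\pi(y,t):=\begin{cases}(1-t/\|y\|)\,y&\text{if }\|y\|>t,\\0&\text{otherwise,}\end{cases}$$

$$\widetilde K(y,t):=F^{-1}(\pi(y,t))\cap\bar{\mathbb B}\big(0,2\|\pi(y,t)\|\big).$$

We show that the closed sets $K:=\frac12\widetilde K$ satisfy (K1)–(K3), with $T:=20R/\delta$ and with $8\theta/\delta$, $16\kappa/\delta$ in place of $\theta,\kappa$. Property (K3) holds because $\pi(y,t)=0$ for $t\ge R$.

*Verification of (K1).* Let $\|y-z\|\le\delta h/10$, and put

$$p:=\pi(z,t+h),\qquad q:=\pi(y,t),\qquad w:=q-p.$$

We claim that

$$w\in C(\delta),\qquad\|w\|\le\tfrac{13}{10}h,\qquad\|w\|\le\tfrac32(\|q\|-\|p\|).\tag{4.2}$$

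The radial retraction of a normed space onto a ball is 2-Lipschitz, so $\pi(\cdot,t+h)$ is 3-Lipschitz. The vector $q-\pi(y,t+h)$ belongs to $C$ and has norm at most $h$. Hence $d(w,C)\le3\delta h/10$ and $\|w\|\le13h/10$. If $p=0$, then $w=q\in C$ and (4.2) holds. If $p\ne0$, then

$$\|w\|\ge\|q\|-\|p\|\ge(\|y\|-t)-(\|z\|-t-h)\ge9h/10,$$

and (4.2) follows again.

Let $x\in\widetilde K(z,t+h)$. By (1.3) there is $x'\in F^{-1}(q)$ with $\|x'-x\|\le\frac43\|w\|$; if $w=0$, take $x'=x$. By (4.2), $\|x'-x\|\le2h$ and

$$\|x'\|\le2\|p\|+2(\|q\|-\|p\|)=2\|q\|.$$

Thus $x'\in\widetilde K(y,t)$, which gives (K1).

*Verification of (K2).* Let $x$ be a convex combination of points of $\widetilde K(y,t+h)$, with spread $\sigma$. After scaling by the factor 2, we must show that

$$\theta\sigma+\kappa\sigma^2\le\delta h/4\quad\Longrightarrow\quad d(x,\widetilde K(y,t))\le2h.$$

Put $p:=\pi(y,t+h)$ and $q:=\pi(y,t)$, and note that $\|x\|\le2\|p\|$. If $p=0$, then $\widetilde K(y,t+h)=\{0\}$ and (K1) applies. If $h=0$, then $(x,p)\in\operatorname{gph}F$ by (1.4) and closedness, and we are done.

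Otherwise $0<h\le R$ and $q=p+hy/\|y\|$. By (1.4) there is $(u,v)\in\operatorname{gph}F$ with

$$\|u-x\|+\|v-p\|\le\delta h/3.$$

Then $d(q-v,C)\le\delta h/3$ and $\|q-v\|\ge2h/3$, so $q-v\in C(\delta)$. By (1.3),

$$d(x,F^{-1}(q))\le\|u-x\|+\|q-v\|\le4h/3.$$

Choose $x'\in F^{-1}(q)$ with $\|x'-x\|\le2h$. Since $\|x'\|\le2\|p\|+2h=2\|q\|$, we have $x'\in\widetilde K(y,t)$, as required.

If $c\ge64c_0$ and $R$ is small enough, Theorem 3.1 applies, with $\beta\le\gamma$. Let $s$ be twice the selection that it provides. Then $s(y)\in F^{-1}(y)\cap\bar{\mathbb B}(0,2\|y\|)$. Since $T/\rho(y,y')=2R/\|y-y'\|\ge1$, estimate (4.1) follows with $c:=\max\{64c_0,20c_1\}$. □

*Remark 4.1* The cone $C':=C(\delta/3)$ satisfies $C'(\delta/3)\subset C(\delta)$. We may therefore apply the theorem to $(C',\delta/3)$, provided $9\gamma\le1/2$. This gives a right inverse on a conic neighbourhood of $C\setminus\{0\}$, even when $C$ is a single ray.

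**Corollary 4.1** *Let $X,Y$ be as in Theorem 4.1, and let $F$ be closed and metrically regular relative to $C$ at $(\bar x,\bar y)$. The conclusion of Theorem 4.1 holds with $\gamma=0$ in each of the following cases:*

*(a) $F^{-1}(y)$ is convex for all $y$ near $\bar y$;*

*(b) for some $r>0$, $F^{-1}(y)$ is $r$-prox-regular for all $y$ near $\bar y$;*

*(c) $F=f+G$, where $G$ has convex graph and $f$ has a Lipschitz derivative near $\bar x$.*

Here a set $S$ is $r$-prox-regular if each $x$ with $d(x,S)<r$ has a nearest point $p\in S$, and $\langle x-p,u-p\rangle\le\|x-p\|\,\|u-p\|^2/(2r)$ for all $u\in S$.

*Proof.* We check (1.4) with $\theta=0$. Case (a) is clear. Let $x=\sum\mu_ix_i$, with $x_i\in F^{-1}(y)$ near $\bar x$.

In case (b), $d:=d(x,F^{-1}(y))\le\sigma<r$. Averaging the defining inequality over $u=x_i$ and using (1.2), we get $d^2\le d(\sigma^2+d^2)/(2r)$. Hence $d\le\sigma^2/r$.

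In case (c), convexity of the graph of $G$ gives $v:=y+f(x)-\sum\mu_if(x_i)\in F(x)$. Taylor's formula at $x$ gives $\|v-y\|\le\ell\sigma^2/2$, where $\ell$ is a Lipschitz constant of $f'$. □

Case (c) includes the constraint systems $F(x)=f(x)-K$ considered in [2, 13], when $f'$ is Lipschitz. Their fibres need not be convex.

The next corollary concerns the use of $s$ as a feedback.

**Corollary 4.2** *Let $s$ be given by Theorem 4.1 with $\gamma=0$, and let $\Phi:Y\times X\to Y$ be Lipschitz. Two $C^1$ solutions of $\dot y=\Phi(y,s(y))$ with the same initial value coincide as long as they stay in the domain of $s$. If their initial distance $\rho(0)$ is positive, then their distance satisfies*

$$\rho(t)\le\rho(0)\exp\Big(At\sqrt{\log(2eR/\rho(0))}\Big)\qquad(t\ge0),$$

*where $A$ does not depend on the solutions.*

*Proof.* This is Osgood's argument. Where $\rho>0$, put $w:=\sqrt{\log(2eR/\rho)}\ge1$. By (4.1), $|\dot\rho|\le A\rho w$ almost everywhere, that is, $|\dot w|\le A/2$. Thus $w$ cannot become infinite in finite time, in either time direction, which proves uniqueness. Also $w(t)^2\ge w(0)^2-Atw(0)$, which is the stated estimate. □

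## 5 Stability under Lipschitz perturbations

Regularity relative to a cone survives small Lipschitz perturbations [1, 13], but convexity of the fibres does not. Theorem 4.1 nevertheless applies. For $C=Y$, and for the spaces considered here, the next result strengthens the continuity obtained in [7] to Hölder continuity with an exponent close to 1.

**Theorem 5.1** *Let $X,Y,m,c$ be as in Theorem 4.1. Let $G:X\rightrightarrows Y$ be closed, have convex fibres, and be metrically regular relative to $C$ at $(\bar x,\bar y)$ with constants $\tau,\delta$. Let $g:X\to Y$ be Lipschitz near $\bar x$ with constant $\ell>0$, and let $g(\bar x)=0$. Suppose that*

$$\gamma:=2^{10}c\,m^2\ell\tau/\delta^3\le1/2.$$

*Then $G+g$ has a right inverse $s$ on $\bar y+C$ near $\bar y$ which is Hölder continuous with every exponent less than $1-\gamma$ and satisfies $\|s(y)-\bar x\|\le4\tau\|y-\bar y\|$.*

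*Proof.* We may assume that $C\ne\{0\}$ and $\tau=1$. Then $\ell\le\delta/16$. Put $F:=G+g$. All points constructed below stay in any prescribed neighbourhoods of $\bar x$ and $\bar y$, provided the initial points are close enough to $\bar x$ and $\bar y$.

*Step 1. $F$ satisfies (1.3) with constants $2$ and $\delta/2$.* We use the classical Graves iteration. Let $y\in F(x)$ and $0\ne w:=y'-y\in C(\delta/2)$. Starting from $x_{-1}=x_0=x$, we construct points

$$x_k\in G^{-1}\big(y'-2^{-k}w-g(x_{k-1})\big),\qquad\|x_k-x_{k-1}\|\le2^{1-k}\|w\|.$$

From step $k$ to step $k+1$, the argument of $G^{-1}$ changes by $2^{-k-1}(w+e_k)$, where $\|e_k\|\le4\ell\|w\|\le\delta\|w\|/4$. We have

$$d(w+e_k,C)\le\tfrac34\delta\|w\|\le\delta\|w+e_k\|,\qquad\|w+e_k\|<2\|w\|.$$

So (1.3) for $G$ provides $x_{k+1}$. The limit $x'$ of $(x_k)$ satisfies $y'\in F(x')$ and $\|x'-x\|\le2\|w\|$.

*Step 2. $F$ has $(16\sqrt{\ell/\delta},0)$-convex fibres, with the weight 2 in (1.4).* Let $x=\sum\mu_ix_i$, where $x_i\in F^{-1}(y)$, and assume that the spread $\sigma$ is positive. Put

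$$n:=\sqrt{\delta/\ell}\ge4,\qquad I:=\{i:\ \|x_i-x\|\le n\sigma\}.$$

Then $\mu(I)\ge1/2$ and $\sum_{i\notin I}\mu_i\|x_i-x\|\le\sigma/n$. Hence the point $\sum_{i\in I}\mu_ix_i/\mu(I)$ lies within $2\sigma/n$ of $x$.

Fix a unit vector $a\in C$, and put $h:=2\ell n\sigma/\delta$ and $q:=y-g(x)+ha$. For $i\in I$, the vector $q-(y-g(x_i))$ lies within $\delta h/2$ of $ha$. It therefore belongs to $C(\delta)$ and has norm at most $3h/2$. So there are points $u_i\in G^{-1}(q)$ with $\|u_i-x_i\|\le2h$. By convexity,

$$u:=\sum_{i\in I}\mu_iu_i/\mu(I)\in G^{-1}(q),\qquad\|u-x\|\le2h+2\sigma/n.$$

The point $v:=q+g(u)$ belongs to $F(u)$, and $\|v-y\|\le h+\ell\|u-x\|$. Thus

$$\|u-x\|+2\|v-y\|\le6h+4\sigma/n=16\sqrt{\ell/\delta}\;\sigma.$$

Theorem 4.1 now applies to $F$, with the stated value of $\gamma$. □

## 6 Sharpness of the estimates

In this section $Y=\mathbb R^2$ is Euclidean, with points $y=(u,h)$, and $C:=\{|u|\le h/2\}$. Since $\arctan\frac12+\arcsin\frac14<\frac\pi4$, we have

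$$C(1/4)\subset C_1:=\{|u|\le h\}.$$

**Theorem 6.1** *For every $\theta\in[0,1)$ there are a separable Hilbert space $X$ and a closed multifunction $F:X\rightrightarrows\mathbb R^2$ with the following properties. The fibres of $F$ are nonempty, compact and $(\theta,0)$-convex. At every point of its graph, $F$ is metrically regular relative to $C$, with $\tau=\sqrt2$ and $\delta=1/4$. For every continuous right inverse $s$ on a nonempty open set $U$:*

*(a) if $\theta=0$, in which case the fibres are convex, then*

$$\limsup_{\substack{y,y'\in U\\0<\|y-y'\|\to0}}\frac{\|s(y)-s(y')\|}{\|y-y'\|\sqrt{\log(1/\|y-y'\|)}}>0;$$

*(b) if $\theta>0$, then $s$ is not Hölder continuous with any exponent greater than $1-\theta^2/2$.*

Put $H:=1-\log_4(1+\theta^2)$, so that $1/2<H\le1-\theta^2/2$. By Schoenberg's theorem [15], there are a separable Hilbert space $E$ and a curve $\varphi:[0,1]\to E$ with

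$$\|\varphi(a)-\varphi(b)\|=|a-b|^H.$$

After a translation, $\varphi(1)=-\varphi(0)=:\xi$. Then $\|\xi\|=1/2$, and $\Gamma:=\varphi([0,1])$ lies in the closed unit ball. When $\theta=0$, $\Gamma$ is a segment.

**Lemma 6.1** *Every convex combination $x$ of points of $\Gamma$, with spread $\sigma$, satisfies $d(x,\Gamma)\le\theta\sigma$.*

*Proof.* Let $x=\sum\mu_i\varphi(a_i)$, $\bar a:=\sum\mu_ia_i$ and $p:=2H\in(1,2]$. Consider the operator

$$(Vk)_i:=\tfrac12\sum_j\mu_j(k_{ij}-k_{ji}).$$

Its norm from $L_1(\mu\otimes\mu)$ to $L_1(\mu)$ is at most 1. Its adjoint is $(V^*v)_{ij}=(v_i-v_j)/2$, so its norm between the $L_2$ spaces is at most $2^{-1/2}$. By the Riesz–Thorin theorem, its norm between the $L_p$ spaces is at most $2^{1/p-1}$. Taking $k_{ij}=a_i-a_j$, we obtain

$$\sum_i\mu_i|a_i-\bar a|^p\le2^{1-p}\sum_{i,j}\mu_i\mu_j|a_i-a_j|^p=2^{2-p}\sigma^2=(1+\theta^2)\sigma^2.$$

By (1.2), the left-hand side equals $\sigma^2+\|x-\varphi(\bar a)\|^2$. □

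*Proof of Theorem 6.1.* Let $\psi(h)$ be the length of $(-\infty,h]\cap[-\frac12,-\frac14]$. For $k\in\mathbb Z$, let $P_k:=\{(u,h):\ h<-|u-k|\}$. Define

$$J(u,h):=\begin{cases}\{(-1)^k\psi(h)\xi\}&\text{if }(u,h)\in P_k\text{ for some }k,\\ \psi(h)\Gamma&\text{otherwise.}\end{cases}$$

The definition is consistent, since $\psi(h)=0$ wherever two of the sets $P_k$ meet. The graph of $J$ is closed, because the sets $P_k$ are open and $J(u,h)\subset\psi(h)\Gamma$ everywhere.

Let $y=(u,h)$ and $y'=(u',h')$ satisfy $y'-y\in C_1$. Then

$$d(x,J(y'))\le\psi(h')-\psi(h)\quad\text{for all }x\in J(y).\tag{6.1}$$

Indeed, if $y'\in P_k$, then $y\in P_k$ and (6.1) is immediate. If $y'$ lies in no $P_k$, then $J(y')=\psi(h')\Gamma$, while $J(y)\subset\psi(h)\Gamma$.

Let $(q_i)_{i\ge1}$ enumerate the rationals. In the Hilbert sum $\ell_2(E)$, consider the nonempty compact sets

$$S(u,h):=\prod_{i\ge1,\ j\ge0}2^{-i-j}J\big(2^ju,\,2^j(h-q_i)\big).$$

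The graph of $S$ is closed. The number $2^{-j}\big(\psi(2^j(h'-q_i))-\psi(2^j(h-q_i))\big)$ is the length of

$$[h-q_i,h'-q_i]\cap[-2^{-j-1},-2^{-j-2}].$$

For each $i$, these lengths add up to at most $h'-h$. Hence (6.1) gives

$$d(x,S(y'))\le h'-h\le\|y'-y\|\quad\text{if }x\in S(y),\ y'-y\in C_1.\tag{6.2}$$

On $X:=\ell_2(E)\times\mathbb R^2$, define $F(x,y):=\{y\}$ if $x\in S(y)$, and $F(x,y):=\emptyset$ otherwise. Then $F$ is closed and $F^{-1}(y)=S(y)\times\{y\}$. Since $F$ has at most one value at each point, (6.2) yields Definition 1.1 with $\tau=\sqrt2$ and $\delta=1/4$. Squared distances and squared spreads add over the factors of a product, so Lemma 6.1 shows that the fibres are $(\theta,0)$-convex.

Let $s$ be a continuous right inverse on $U$, with components $s_{ij}$. Choose $i$ and a closed dyadic interval $I$ of length $2^{-j_0}\le1$ such that $I\times\{q_i\}\subset U$. Letting $h\uparrow q_i$, we find that

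$$s_{ij}(k2^{-j},q_i)=(-1)^k2^{-i-j-2}\xi\quad\text{whenever }j\ge j_0,\ k2^{-j}\in I.\tag{6.3}$$

(a) Let $n\ge j_0$, and divide $I\times\{q_i\}$ into intervals of length $2^{-n}$. Fix $j$ with $j_0\le j\le n$. By (6.3) and the triangle inequality, the increments of $s_{ij}$ over these intervals have average norm at least $2^{-i-2}2^{-n}$. The average of their squared norms is at least the square of this number. Summing over $j$, we see that some increment of $s$ has norm at least

$$2^{-i-2}\,2^{-n}\sqrt{n-j_0+1}.$$

Letting $n\to\infty$ proves (a).

(b) For $u\in I$ we can write $s_{ij_0}(u,q_i)=2^{-i-j_0-2}\varphi(a(u))$. By (6.3), the function $a:I\to[0,1]$ is not constant. If $s$ were Hölder continuous with an exponent $\alpha>H$, then $a$ would be Hölder continuous with exponent $\alpha/H>1$, and hence constant. Since $H\le1-\theta^2/2$, this proves (b). □

*Remark 6.1* For $\theta=0$ we may take $E=\mathbb R$ and carry out the same construction in $\ell_p$, $1\le p<2$. Estimate (6.2) is unchanged, and the lower bound in (a) becomes $t(\log(1/t))^{1/p}$. Thus the Hilbert space in Theorem 4.1 cannot be replaced by an arbitrary uniformly convex space.

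*Remark 6.2* Theorem 6.1 uses a proper cone. It does not decide whether the logarithm in (4.1) is needed when $C=Y$. Nor do we claim that the dependence on $m$ and $\delta$ in Theorem 4.1, or on $\ell$ in Theorem 5.1, is optimal.
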